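# Minimax Finite-Time Rates for Monte Carlo Tree Planning in Continuous POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the optimal value of a POMDP with continuous observations can be estimated from a simulator. Kong and Indelman (2026) bound the error of a Voronoi tree search by a quantity that is polynomial in $1/\delta$ and depends implicitly on the partition. Let $L$ be the horizon, $k$ the covering dimension of the observations, and $s$ the product of their two Hölder exponents. Under weaker assumptions, and without knowing $s$ or $k$, our solver has error

$$O\Big((n\ell)^{-\frac{s}{2s+kL}}+\sqrt{\log(1/\delta)/n}\Big),\qquad \ell=\log\Big(e+\frac{n^{kL/(2s+kL)}}{\log(1/\delta)}\Big),$$

with probability $1-\delta$ after $2n$ simulations. A lower bound matches this jointly in $n$ and $\delta$, even for planners that can reset the simulator to any state. Under the original Hölder conditions it matches up to one logarithm. If the sensor has a bounded density and can be resampled, the horizon leaves the exponent. A second solver then attains $n^{-s/(2s+k)}$ without evaluating any likelihood, and this exponent is also optimal.

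## 1 Introduction

Online planners for Partially Observable Markov Decision Processes (POMDPs) usually know the model only through a simulator. Monte Carlo Tree Search (MCTS) solvers such as POMCP (Silver and Veness, 2010) arrange the simulated histories in a tree. Continuous observations never repeat, so a solver that cannot evaluate likelihoods has to group them into cells.

Kong and Indelman (2026) analyze this approach for their solver Voro-POMCPOW. Their main result, Theorem 3, bounds the root error with probability $1-\delta$ by an expression of the form

$$n^{-(1-\eta^{(0)})}\Big(\frac{4\beta^{(0)}}{\delta}\Big)^{1/\xi^{(0)}}+C\max_{\text{nodes}}\Big(\frac{\log(2m|H_L|/\delta)}{m}\Big)^{s/k}.\tag{1}$$

Here $m$ is the number of cells at a node and $H_L$ is the set of nodes. The constant $\beta^{(0)}$ depends on the number of cells, the smallest cell probability and the smallest action gap. That dependence is not quantified, so the two terms cannot be balanced to give a rate in $n$.

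This paper finds the best possible bound of this kind and gives a new solver that attains it. Our contributions are as follows.

- **Discrete POMDPs.** We give a tree backup with a sub-Gaussian confidence term and explicit dependence on the branching factor. It needs no action gap and no minimum probability (Theorem 1).
- **Continuous POMDPs.** We replace (1) by an explicit rate, attained without knowledge of the smoothness or the dimension (Theorem 3). The rate is minimax in both budget and confidence (Theorem 5).
- **The role of the horizon.** Simulator resets alone cannot remove $L$ from the exponent. With a bounded sensor density they can (Theorem 4). For $s=k=1$ and $L=10$, the number of calls for accuracy $\epsilon$ falls from about $\epsilon^{-12}$ to $O(\epsilon^{-3})$.

## 2 Background

Shah et al. (2022) prove polynomial concentration for MCTS in finitely branching MDPs, and (1) builds on their argument. A revised version of Kong and Indelman (2026) gives a gap-free analysis and a polynomial rate under regularity and coverage conditions. Its solver evaluates the observation density. Lim et al. (2023) also evaluate the density, and they assume bounded importance ratios. Their guarantee is dimension-free, but the accuracy exponent of their tree grows with the horizon. Kara et al. (2024) bound the loss from quantizing observations. For nested expectations whose conditional laws can be sampled, Syed and Wang (2023) obtain an exponent independent of the depth. Theorem 5 rules out such a result for general POMDP simulators.

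The closest statistical work concerns the $L_1$ norm of a signal in white noise. Lepski et al. (1999) obtained the upper bound $(n\log n)^{-s/(2s+1)}$. Han et al. (2020) showed that it is sharp when smoothness is measured on average, and that it can be attained adaptively. Our lower bound uses the moment-matching method of these papers and of Cai and Low (2011), including the idea of Han et al. of priors that are small on average. Ma et al. (2024) develop the study of lower bounds as functions of $\delta$.

Our solvers also use several known ideas:

- Evaluating all policies from random trajectories is due to Kearns et al. (1999).
- Combining plug-in estimates from different sample sizes is the generalized jackknife (Schucany et al., 1971; Koltchinskii, 2022). We use growing order and modified weights, because a maximum is not smooth.
- Our partition uses farthest-first traversal (Gonzalez, 1985) and a compression argument (Littlestone and Warmuth, 1986). Its size is selected as in structural risk minimization.
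- Sharing particles across observation branches appears in Garg et al. (2019). Replacing a likelihood by simulated frequencies appears in Jasra et al. (2012).

## 3 Preliminary

### 3.1 Partially Observable Markov Decision Processes

The state space is Polish and may depend on the stage. There are $A\ge2$ actions, and $(\mathcal Z,D)$ is a Polish metric space of observations. Fix $L\ge1$ and $\gamma\in(0,1]$.

Starting from $x_0\sim b_0$, the agent takes actions $a_0,\dots,a_L$. For $1\le t\le L$, the state is $x_t\sim\mathbb P_T(\cdot\mid x_{t-1},a_{t-1})$ and the observation is $z_t\sim\mathbb P_Z(\cdot\mid x_t)$. The reward $r_t\in[-R_{\max},R_{\max}]$ has a law determined by $(x_t,a_t)$. Policies see only past actions and observations. We normalize $R_{\max}\sum_{t=0}^L\gamma^t=1$, so the return $G=\sum_t\gamma^tr_t$ satisfies $|G|\le1$.

Let $\psi(b,a,z)$ be the Bayes update, and let $\psi(b,a,o)$ be the update given only that $z$ lies in a set $o$ of positive probability. A belief is *reachable* if it arises from $b_0$ by such updates. We write $V_t^*(b)$ for the optimal value from stage $t$, and $V^*=V_0^*(b_0)$.

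### 3.2 Monte Carlo Planning in POMDPs

A *call* draws one sample from $b_0$, from the transition and reward model, or from the sensor. A *simulation* is one run from the root to stage $L$, and it uses at most $2(L+1)$ calls. An *episodic* planner, such as POMCP or the original Voro-POMCPOW, only runs simulations. An *unrestricted* planner sees the states and may make any call at any state.

Throughout, $0<\delta\le1/10$. For $d>0$, set

$$u=\log\frac1\delta,\qquad \ell=\log\Big(e+\frac{n^{d/(2s+d)}}{u}\Big),\qquad \varepsilon_d(n,\delta)=(n\ell)^{-\frac{s}{2s+d}}+\sqrt{\frac un}.\tag{2}$$

Constants $c,C>0$ may change from line to line. They depend only on $A$, $L$, $\gamma$ and the parameters of the assumptions in force.

## 4 Finite-time Analysis in Discrete POMDP

In this section there are $m$ possible observations. The main obstacle is the upward bias of a maximum of noisy estimates, which accumulates over the leaves.

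### 4.1 Extrapolated Backup

Run $n$ simulations with independent uniform actions. A leaf is a history $h=(a_0,o_1,\dots,a_{L-1},o_L)$. Define

$$\theta_h(a)=\mathbb E\big[G\,\mathbf 1\{\text{the simulation reaches }h\text{ and }a_L=a\}\big],$$

and let $\hat\theta^{N}_h(a)$ be the corresponding average over the first $N$ simulations. Every action sequence has probability $A^{-(L+1)}$. Hence a deterministic policy $\pi$ has value

$$V^\pi=A^{L+1}\sum_{(h,a)\text{ consistent with }\pi}\theta_h(a).\tag{3}$$

Maximizing over $\pi$ gives $V^*=\Phi(S)$, where

$$S_h=\max_a\theta_h(a),\qquad \Phi(S)=A^{L+1}\max_{a_0}\sum_{o_1}\cdots\max_{a_{L-1}}\sum_{o_L}S_h .$$

We record each leaf maximum at $q$ checkpoints and extrapolate. For $0\le j<q$, let

$$n_j=n-j\Big\lfloor\frac n{2q}\Big\rfloor,\qquad w_j\propto\frac{n_j^{\,q+A}}{\prod_{i\ne j}(n_j-n_i)},\qquad\sum_jw_j=1.$$

The estimate is

$$\hat V=\Phi(\hat S),\qquad \hat S_h=\sum_jw_j\max_a\hat\theta_h^{\,n_j}(a).\tag{4}$$

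### 4.2 Theoretical Analysis

**Theorem 1 (Concentration in discrete POMDPs).** *Let $m\ge2$, $n\ge m^L$ and $v\ge1$. Choose*

$$q=1+\Big\lfloor\tfrac1{16}\log\max(1,\lambda)\Big\rfloor,\qquad\lambda=\min\big\{(n/m^L)^{1/3},\ m,\ m^L/v\big\}.$$

*There is a computable constant $C_1=C_1(A,L)$ such that, with probability at least $1-e^{-v}$,*

$$|\hat V-V^*|\le\operatorname{rad}(m,v):=C_1\Big(\sqrt{\frac{m^L}{nq}}+\sqrt{\frac vn}\Big).$$

*Proof sketch.* After a normal approximation, the bias at a leaf is an analytic function of the inverse sample size. Extrapolation divides the bias bound by $\sqrt q$ and multiplies the fluctuations by at most $e^{4q}$. Summing over the last observation averages these fluctuations before the next maximum is taken. The full proof is in Appendix A.

## 5 Finite-time Analysis in Continuous POMDP

### 5.1 Partitioning of Continuous Spaces

A finite Borel partition $\mathcal P$ of $\mathcal Z$ defines a discrete POMDP in which the agent sees only the cell of each observation. Its optimal value satisfies $V^{\mathcal P}\le V^*$.

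We learn partitions from $n$ pilot simulations with uniform actions. Let $z^1$ be the first pilot observation, and let $z^{i+1}$ be a pilot observation farthest from $\{z^1,\dots,z^i\}$. Put $\rho_m=\min_{i<m}D(z^m,z^i)$. The partition $\mathcal P_m$ has $m$ cells, some possibly empty:

- the Voronoi cells of $z^1,\dots,z^{m-1}$, with ties broken by index, each intersected with the closed ball of radius $\rho_m$ about its center;
- one *overflow* cell containing all other points.

### 5.2 Voro-Extrap

Given $n$ and $\delta$, the solver proceeds as follows.

1. Run $n$ pilot simulations and $n$ main simulations, all with uniform actions.
2. Put $\bar u=\log(2n/\delta)$. For each $m\in\{2,4,8,\dots\}$ with $m^L\le n/2$, route the main simulations through $\mathcal P_m$. Compute the estimate $\hat V_m$ of Theorem 1 with $v=\bar u$.
3. Return $\hat V^{\rm VE}=\max\big\{-1,\ \max_m[\hat V_m-\operatorname{rad}(m,\bar u)]\big\}$.

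The solver is episodic. Its sampling rule does not depend on $n$, so it can alternate pilot and main simulations and be queried at any budget.

### 5.3 Theoretical Analysis

**Assumption 1 (Covering).** There are $k,C_{\rm cov}>0$ such that, for $0<r\le1$, at most $C_{\rm cov}r^{-k}$ balls of radius $r$ cover $\mathcal Z$.

**Assumption 2 (Loss from finite resolution).** There are $s,\Lambda>0$ such that $V^*-V^{\mathcal P}\le\Lambda\rho^s$ whenever all cells of $\mathcal P$ have diameter at most $\rho$.

Kong and Indelman assume the covering bound, a lower bound on the mass of every ball, and the Hölder conditions

$$W^1\big(\psi(b,a,z),\psi(b,a,z')\big)\le L_\psi D(z,z')^\alpha,\qquad|V_t^*(b)-V_t^*(b')|\le L_VW^1(b,b')^\beta,\tag{H}$$

where $\alpha,\beta\in(0,1]$ and $W^1$ is the Wasserstein distance. Their hypotheses imply ours.

**Proposition 1.** *If (H) holds on reachable beliefs, then Assumption 2 holds with $s=\alpha\beta$ and $\Lambda=L_VL_\psi^\beta\sum_{t=1}^L\gamma^t$.*

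**Theorem 2 (Partitioning loss).** *Under Assumptions 1 and 2, let $2\le m\le n/2$ and $v\ge1$. With probability at least $1-e^{-v}$,*

$$V^*-V^{\mathcal P_m}\le C\Big(m^{-s/k}+\frac{m\log(nL)+v}{n}\Big).$$

*Proof sketch.* The centers are well separated, so the covering bound makes $\rho_m$ small. No pilot observation overflows, so overflow is rare. Both statements are proved in Appendix B.

The main theorem follows from these two bounds.

**Theorem 3 (Estimation bound in continuous POMDPs).** *Under Assumptions 1 and 2, for every $n\ge1$, with probability at least $1-\delta$,*

$$0\le V^*-\hat V^{\rm VE}\le C\,\varepsilon_{kL}(n,\delta).$$

*The left inequality holds with this probability for every POMDP, without either assumption.*

*Proof sketch.* Every partition gives a valid lower confidence bound on $V^*$. Their maximum is therefore as accurate as the best of them. The full proof is in Appendix C.

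**Remark 1 (Comparison with (1)).** At fixed confidence the error is $O((n\log n)^{-s/(2s+kL)})$. The confidence term grows as $\sqrt{\log(1/\delta)}$ instead of a power of $1/\delta$. No action gap, minimum cell probability or ball-mass condition is used.

### 5.4 Voro-Resample

The factor $L$ in the exponent reflects the $m^L$ observation histories. If no observation is too informative, one set of state trajectories can serve all of them.

**Assumption 3 (Bounded sensor).** There are $K\ge1$ and a probability measure $\nu$ with $\mathbb P_Z(\cdot\mid x)\le K\nu$ for all $x$.

The solver knows neither $K$ nor $\nu$. The modified Light-Dark benchmark of Kong and Indelman satisfies this assumption, since its sensor has a bounded density on a bounded interval.

Set $m=\lceil(n/u)^{k/(2s+k)}\rceil$. If $m\notin[2,n/2]$, return the value $0$ and any policy. Otherwise proceed as follows.

1. Build $\mathcal P_m$ from $n$ pilot simulations.
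2. Draw $N=\lfloor n/m\rfloor$ state trajectories with uniform actions. At each state $x_t$, $1\le t\le L$, call the sensor $m$ times and record the cell frequencies $\hat p_t(o)$.
3. Let $\tilde\theta_h(a)$ be the average over trajectories of
$$X_h(a)=G\,\mathbf 1\{\text{the actions are those of }(h,a)\}\prod_{t=1}^L\hat p_t(o_t).$$
4. Substitute $\tilde\theta$ into (3). Return the maximum $\tilde V$ and a maximizing policy $\tilde\pi$.

**Theorem 4 (Horizon-free exponent).** *Voro-Resample makes at most $4(L+1)n$ calls. Under Assumptions 1–3, with probability at least $1-\delta$,*

$$|\tilde V-V^*|+\big(V^*-V^{\tilde\pi}\big)\le C\Big(\frac{\log(1/\delta)}n\Big)^{\frac s{2s+k}}.$$

*Proof sketch.* The standard deviation at a leaf is bounded by a product over stages. Its sum over all observation histories does not grow with $m$. The full proof is in Appendix D.

## 6 Lower Bounds

A class of POMDPs *forces error $\epsilon$* if every planner, on some member of the class, misestimates $V^*$ by at least $\epsilon$ with probability greater than $\delta$.

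**Theorem 5 (Minimax lower bounds).** *Let $\mathcal Z=[0,1]^k$ with the sup norm, so that Assumption 1 holds with $C_{\rm cov}=1$. Let $0<s\le1$, $\Lambda>0$ and $e^{-n}\le\delta\le1/10$. Consider unrestricted planners that make at most $n$ calls.*

*(a) The class satisfying Assumption 2 forces error $c\,\varepsilon_{kL}(n,\delta)$.*

*(b) Fix $L_\psi,L_V>0$ and $\alpha,\beta\in(0,1]$ with $\alpha\beta=s$. Consider POMDPs in which, on reachable beliefs, (H) holds and the next observation is uniform. With $d=kL$ in (2), this class forces error*

$$c\Big(\ell^{-1}(n\ell)^{-\frac s{2s+kL}}+\sqrt{u/n}\Big).$$

*For episodic planners with $n$ simulations, the same holds when both conditions are imposed on all beliefs at each stage.*

*(c) The class satisfying Assumptions 2 and 3 with $K=2$ forces error $c\,\varepsilon_k(n,\delta)$. A planner that outputs a policy loses at least $c\,n^{-s/(2s+k)}$, with probability at least $1/8$, on some member of this class.*

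*Proof sketch.* The last action guesses a hidden sign whose conditional mean given the observations is $f$. The optimal value is then proportional to $\|f\|_1$, and each call reveals at most one regression sample. The full proof is in Appendix E.

Multiplying $n$ by a constant changes $\varepsilon_d$ only by a constant factor. Part (a) therefore shows that Theorem 3 is sharp in both $n$ and $\delta$. Uniform observations satisfy the ball-mass condition, so part (b) applies under all four regularity assumptions of Kong and Indelman. By part (c), at fixed confidence Theorem 4 is sharp for the policy, and sharp up to $(\log n)^{s/(2s+k)}$ for the value.

## 7 Conclusion

Under a covering bound and a polynomial loss from finite resolution, the minimax error of simulation-based value estimation in continuous POMDPs is of order $\varepsilon_{kL}(n,\delta)$. A Voronoi tree with extrapolated leaves attains it. For bounded sensors, resampling reduces the effective dimension from $kL$ to $k$.

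**Limitations.** The upper bounds concern our solvers, which explore uniformly, and not Voro-POMCPOW itself. The constants grow rapidly with $A$ and $L$, and we report no experiments. Theorem 4 counts calls, while its backup still ranges over $(Am)^L$ leaves, and its solver uses the ratio $s/k$. The lower bounds cover integer $k$ and $s\le1$. Logarithmic gaps remain for value estimation in the smaller classes of Theorem 5(b) and (c).

# Supplementary Materials

We use the following standard inequalities. Let $T$ be a function of $n$ independent variables, and let $T^{(i)}$ be its value after variable $i$ is resampled.

- *Efron–Stein:* $\operatorname{Var}T\le\frac12\sum_i\mathbb E(T-T^{(i)})^2$.
- *McDiarmid:* if changing one variable changes $T$ by at most $\Delta$, then $\mathbb P(T>\mathbb ET+\Delta\sqrt{nv/2})\le e^{-v}$.
- *Bretagnolle–Huber:* the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.
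- *Comparison of divergences:* $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

## A Proof of Theorem 1

In this appendix $W$ is a standard Gaussian vector in $\mathbb R^A$, $\|\cdot\|$ is the Euclidean norm, and $\max y$ is the largest coordinate of $y$.

**Lemma 1 (Extrapolation).** *Let $n\ge2q$. Then $\|w\|_1\le e^{4q}$. Moreover, every measurable $f$ with $|f(y)|\le\|y\|$ satisfies*

$$\Big|\sum_jw_j\,\mathbb Ef\big(\sqrt{n/n_j}\,W\big)\Big|\le C(A)/\sqrt q .$$

*Proof.* Put $x_j=n_j/n\in[1/2,1]$, $\kappa=A+1$ and

$$\Pi(\zeta)=\zeta^{-\kappa-1}\prod_j(1-x_j\zeta)^{-1}.$$

The residue of $\Pi$ at $1/x_j$ is $-\omega_j$, where $\omega_j=x_j^{q+A}/\prod_{i\ne j}(x_j-x_i)$. Its residue at $0$ is the sum $H$ of all monomials of degree $\kappa$ in the $x_j$. The residues sum to zero, so $w_j=\omega_j/H$. Since $x_0=1$, and there are $\binom{q+\kappa-1}{\kappa}$ monomials,

$$H\ge\max\{1,\ (q/2)^\kappa/\kappa!\}.$$

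We have $|x_i-x_j|\ge|i-j|/(4q)$. Therefore

$$\|w\|_1\le\sum_j\frac{(4q)^{q-1}}{j!\,(q-1-j)!}=\frac{(8q)^{q-1}}{(q-1)!}\le(8e)^q\le e^{4q}.$$

For $\operatorname{Re}\zeta>0$, define the holomorphic function

$$F(\zeta)=(2\pi\zeta)^{-A/2}\int f(y)e^{-\|y\|^2/(2\zeta)}\,dy .$$

For real $t>0$ it satisfies $F(t)=\mathbb Ef(\sqrt t\,W)$. With $\tau=|\zeta|^2/\operatorname{Re}\zeta$, the exponential has modulus $e^{-\|y\|^2/(2\tau)}$. Hence

$$|F(\zeta)|\le(\tau/|\zeta|)^{A/2}\sqrt{A\tau}=\sqrt{A\operatorname{Re}\zeta}\,\big(|\zeta|/\operatorname{Re}\zeta\big)^{A/2+1}.$$

Let $\sigma=1/(2q)$. The half-plane $\operatorname{Re}\zeta\ge\sigma$ contains every pole $1/x_j$ in its interior, and $F\Pi=O(|\zeta|^{-2})$ there at infinity. On its boundary $\zeta=\sigma(1+it)$ we have $\prod_j|1-x_j\zeta|\ge(1-\sigma)^q\ge1/2$. The residue theorem gives

$$\Big|\sum_j\omega_jF(1/x_j)\Big|\le\frac{\sqrt A\,\sigma^{1/2-\kappa}}{\pi}\int_{\mathbb R}(1+t^2)^{(A/2-\kappa)/2}dt\le\sqrt A\,(2q)^{\kappa-1/2}.$$

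The last step uses $\kappa-A/2\ge2$. Dividing by $H$ proves the claim. ∎

**Lemma 2 (Normal approximation).** *Let $X\in\mathbb R^A$ have mean $\theta$ and covariance $\Sigma$, with $\|X\|\le1$ and $\mathbb P(X\ne0)\le p$. The mean $\bar X$ of $N$ independent copies satisfies*

$$\big|\mathbb E\max\bar X-\mathbb E\max(\theta+N^{-1/2}\Sigma^{1/2}W)\big|\le C(A)\,(p/N^2)^{1/3}.$$

*Proof.* We may assume $p>0$. The function $g_\tau(y)=\tau\log\sum_ae^{y_a/\tau}$ is within $\tau\log A$ of $\max y$, and its third derivatives are at most $C\tau^{-2}$ in absolute value. We have $\mathbb E\|X-\theta\|^3\le8p$. Since $\operatorname{tr}\Sigma\le\min(p,1)$, also $\mathbb E\|\Sigma^{1/2}W\|^3\le Cp$.

Following Lindeberg, replace the $N$ summands one at a time by Gaussians with the same mean and covariance. By Taylor's theorem, each replacement changes $\mathbb Eg_\tau$ by at most $Cp\tau^{-2}N^{-3}$. The total error is at most $2\tau\log A+Cp(\tau N)^{-2}$. Take $\tau=(p/N^2)^{1/3}$. ∎

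We now prove the theorem. The chosen $q$ satisfies $2q\le n$. Let $p_h$ be the probability of reaching leaf $h$. There are $J=(Am)^L$ leaves, and $\sum_hp_h=1$.

**Step 1: Bias at the leaves.** The contribution of one simulation to leaf $h$ satisfies Lemma 2 with $p=p_h$. Call its covariance $\Sigma_h$. The function

$$f(y)=\max(\theta_h+n^{-1/2}\Sigma_h^{1/2}y)-\max\theta_h$$

obeys $|f(y)|\le\sqrt{p_h/n}\,\|y\|$. Apply Lemma 2 at each checkpoint, and then Lemma 1. Since $\sum_jw_j=1$ and $n_j\ge n/2$,

$$|\mathbb E\hat S_h-S_h|\le C\sqrt{p_h/(nq)}+Ce^{4q}(p_h/n^2)^{1/3}.$$

By concavity, the sum over leaves is at most $C\sqrt{J/(nq)}+Ce^{4q}(J/n)^{2/3}$.

**Step 2: Fluctuations.** Group the leaves by their parent $g=(a_0,o_1,\dots,a_{L-1})$. There are $J/m$ groups, with probabilities $p_g$ summing to one. Put

$$E_g=\sum_{h\in g}(\hat S_h-S_h),\qquad T=\sum_g|E_g|.$$

A difference of two maxima is at most the sum of the absolute differences of their arguments. Applying this at each level gives $|\hat V-V^*|\le A^{L+1}T$.

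Changing one simulation changes each array $\hat\theta^{n_j}$ by at most $4/n$ in $\ell_1$ norm. It therefore changes $\hat S$ by at most $4e^{4q}/n$ in $\ell_1$ norm. It changes $E_g$ only if the old or the new simulation passes through $g$, which has probability at most $2p_g$. Efron–Stein gives $\operatorname{Var}E_g\le16e^{8q}p_g/n$, so

$$\mathbb ET\le\sum_h|\mathbb E\hat S_h-S_h|+4e^{4q}\sqrt{J/(mn)}.$$

By McDiarmid's inequality, with probability at least $1-e^{-v}$,

$$T\le C\sqrt{\frac{m^L}{nq}}+Ce^{4q}\Big[\Big(\frac{m^L}n\Big)^{2/3}+\sqrt{\frac{m^{L-1}}n}+\sqrt{\frac vn}\Big].$$

**Step 3: Choice of order.** If $q=1$, the theorem follows because $m^L\le n$. If $q\ge2$, then $\lambda\ge e^{16(q-1)}$. Each term in the bracket is at most $\lambda^{-1/2}\sqrt{m^L/n}$, and $e^{4q}\lambda^{-1/2}\le e^{8-4q}\le C/\sqrt q$. ∎

## B Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let all cells have diameter at most $\rho$. Consider the policy that tracks $b_{t+1}=\psi(b_t,a_t,o_{t+1})$ and picks an action $a_t$ attaining the Bellman maximum for $V_t^*(b_t)$. It uses only cells, and $b_t$ is the law of $x_t$ given its history.

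The belief $b_{t+1}$ is an average of $\psi(b_t,a_t,z')$ over $z'\in o_{t+1}$. By convexity of $W^1$, it lies within $L_\psi\rho^\alpha$ of $\psi(b_t,a_t,z_{t+1})$. Write $r(b,a)$ for the mean reward. For $t<L$, the Bellman equation and (H) give

$$\mathbb EV_t^*(b_t)\le\mathbb E\,r(b_t,a_t)+\gamma\,\mathbb EV_{t+1}^*(b_{t+1})+\gamma L_VL_\psi^\beta\rho^{\alpha\beta}.$$

Multiply by $\gamma^t$, sum over $t$, and use $V_L^*(b_L)=r(b_L,a_L)$. The policy has value at least $V^*-\Lambda\rho^s$. ∎

*Proof of Theorem 2.* Put $r=(C_{\rm cov}/(m-1))^{1/k}$. If $r>1$, then $m$ is bounded, and the claim holds because the loss is at most $2$. Assume $r\le1$.

**Step 1: Cell diameters.** At most $m-1$ balls of radius $r$ cover $\mathcal Z$. The points $z^1,\dots,z^m$ are pairwise at distance at least $\rho_m$, and two of them share a ball. Thus $\rho_m\le2r$, and every cell except the overflow cell has diameter at most $4r$.

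**Step 2: Overflow probability.** Let $p_{\rm out}$ be the probability, given the pilot, that a fresh uniform simulation meets the overflow cell.

There are at most $(nL)^m$ ordered $m$-tuples of positions in the pilot sample. Each tuple determines centers, a radius and an overflow set by the rule of Section 5.1. At least $n-m\ge n/2$ pilot simulations are independent of a given tuple. So the chance that its overflow probability exceeds $p$, while none of these simulations overflows, is at most $e^{-pn/2}$.

No pilot simulation overflows for the selected tuple. By a union bound, with probability at least $1-e^{-v}$,

$$p_{\rm out}\le2(m\log(nL)+v)/n.$$

**Step 3: Loss in value.** Split the overflow cell using the covering balls, and call the resulting partition $\mathcal P'$. Assumption 2 gives $V^*-V^{\mathcal P'}\le\Lambda(4r)^s$.

A policy for $\mathcal P_m$ can copy an optimal deterministic policy for $\mathcal P'$ until the first overflow. Under the latter policy, the law of $(a_0,z_1,\dots,a_{L-1},z_L)$ is at most $A^L$ times its law under uniform actions. Hence $V^{\mathcal P'}-V^{\mathcal P_m}\le2A^Lp_{\rm out}$. ∎

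## C Proof of Theorem 3

Condition on the pilot and apply Theorem 1 to each of the at most $n$ values of $m$. With probability at least $1-\delta/2$, all of them satisfy $|\hat V_m-V^{\mathcal P_m}|\le\operatorname{rad}(m,\bar u)$. On this event $\hat V^{\rm VE}\le V^*$, and every $m$ in the grid satisfies

$$V^*-\hat V^{\rm VE}\le V^*-V^{\mathcal P_m}+2\operatorname{rad}(m,\bar u).\tag{5}$$

Let $d=kL$, and note that $1\le\ell\le\log(e+n)$. If $u>n$, or if $n$ is below a constant, the upper bound follows from $\hat V^{\rm VE}\ge-1$.

Otherwise, let $m$ be the least power of two that is at least $(n\ell)^{k/(2s+d)}$. Write $\epsilon=(n\ell)^{-s/(2s+d)}$. Then

$$m^{-s/k}\le\epsilon,\qquad m^L/(n\ell)\le2^L\epsilon^2,\qquad m^L\ge n^{d/(2s+d)}.$$

For $n$ above a constant independent of $\delta$, this $m$ belongs to the grid, and each of $(n/m^L)^{1/3}$, $m$ and $m^L/\log(2n)$ exceeds $n^{c}$. Since $\bar u=u+\log(2n)$,

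$$\lambda\ge\tfrac12\min\{n^c,\ n^{d/(2s+d)}/u\}.$$

It follows that $q\ge c\ell$. Also $\sqrt{\log(2n)/n}\le C\epsilon$, so $\operatorname{rad}(m,\bar u)\le C\varepsilon_d(n,\delta)$.

Finally, apply Theorem 2 to this $m$ with $v=2u$. It fails with probability at most $\delta^2\le\delta/2$. Its bound is at most $C\varepsilon_d(n,\delta)$, because $u/n\le\sqrt{u/n}$ and

$$m\log(nL)/n\le2^L\epsilon^2\ell\log(nL)\le C\epsilon.$$

Substituting into (5) completes the proof. ∎

## D Proof of Theorem 4

The pilot uses at most $2(L+1)n$ calls. The trajectories use at most $N(L+2+Lm)\le2(L+1)n$ more. If $m\notin[2,n/2]$, then $n/u$ is bounded and the error bound is trivial. Otherwise, condition on the pilot, and let $\theta$ be the array of Section 4.1 for $\mathcal P_m$.

Given the states, actions and rewards of a trajectory, the vectors $\hat p_1,\dots,\hat p_L$ are independent, and $\hat p_t(o)$ has mean $\mathbb P_Z(o\mid x_t)$. Thus $\mathbb EX_h(a)=\theta_h(a)$. Under the same conditioning,

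$$\mathbb E\,\hat p_t(o)^2\le\mathbb P_Z(o\mid x_t)^2+\mathbb P_Z(o\mid x_t)/m\le\big(K\nu(o)+1/m\big)^2.$$

Consequently $\mathbb EX_h(a)^2\le A^{-(L+1)}\prod_t(K\nu(o_t)+1/m)^2$. Take square roots and sum over the $A^{L+1}$ action sequences and the $m$ cells at each stage. This gives

$$\mathbb E\|\tilde\theta-\theta\|_1\le A^{(L+1)/2}(K+1)^L/\sqrt N .$$

Each trajectory has $\sum_{h,a}|X_h(a)|\le1$, so changing it moves $\|\tilde\theta-\theta\|_1$ by at most $2/N$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\Delta:=A^{L+1}\|\tilde\theta-\theta\|_1\le C\sqrt{u/N}\le C\sqrt{mu/n}.$$

By (3), the value of every deterministic policy for $\mathcal P_m$ is estimated within $\Delta$. Hence $|\tilde V-V^{\mathcal P_m}|\le\Delta$ and $V^{\tilde\pi}\ge V^{\mathcal P_m}-2\Delta$.

Now apply Theorem 2 with $v=2u$. With probability at least $1-\delta$, the total error is at most

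$$C\Big(\sqrt{mu/n}+m^{-s/k}+\frac{m\log(nL)+u}{n}\Big).$$

Here $u<n$ and $(n/u)^{k/(2s+k)}\le m\le2(n/u)^{k/(2s+k)}$. In particular, $\sqrt{m/n}\,\log(nL)\le C$. Every term is therefore at most $C(u/n)^{s/(2s+k)}$. ∎

## E Proof of Theorem 5

### E.1 A regression problem

On $[0,1]^d$, let $\phi(v)=\sin(2\pi v_1)\prod_{i\ge2}\sin(\pi v_i)$. For an integer $M\ge1$, split the cube into $J=M^d$ equal subcubes. Let $\phi_j$ be the copy of $\phi$ rescaled to subcube $j$, with the same height. Consider functions $f=\sum_j\zeta_j\phi_j$ with $|\zeta_j|\le1/2$. They satisfy

$$\|f\|_1=\|\phi\|_1\,J^{-1}\sum_j|\zeta_j|.$$

Write $\zeta(v)$ for the coefficient of the subcube containing $v$. Each $\phi_j$ is bounded by one, is $CM$-Lipschitz, and vanishes on the boundary of its subcube. Since $\min(1,t)\le t^s$,

$$|f(v)-f(v')|\le C\big(|\zeta(v)|+|\zeta(v')|\big)\big(M\|v-v'\|_\infty\big)^s.\tag{6}$$

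Fix $0<\eta\le1/6$. With $M$ arbitrary, define two classes of such functions:

$$\mathcal F_{\rm avg}:\ J^{-1}\sum_j|\zeta_j|\le\eta M^{-s},\qquad\qquad\mathcal F_{\max}:\ \max_j|\zeta_j|\le\eta M^{-s}.$$

Note that $\mathcal F_{\max}\subset\mathcal F_{\rm avg}$. A *sample* is a pair $(U,Y)$, where $U$ is uniform on $[0,1]^d$, $Y\in\{\pm1\}$, and $\mathbb E[Y\mid U]=f(U)$.

**Lemma 3 (Matched priors).** *There are absolute constants $0<c_0\le1\le C_0$ with the following property. For each integer $q\ge1$, there are symmetric laws $\mu_\pm$ on $[-1,1]$ whose moments agree through order $q$, and*

$$\mathbb E_+|\xi|-\mathbb E_-|\xi|\ge c_0/q,\qquad\mathbb E_\pm|\xi|\le C_0/q.$$

*Proof.* Let $\mathcal K$ be the Jackson kernel, the probability density on $[-\pi/2,\pi/2]$ proportional to $(\sin qt/\sin t)^4$. Recall that $(\sin qt/\sin t)^2=\sum_{|j|<q}(q-|j|)e^{2ijt}$. So the normalizing integral is $\pi\sum_j(q-|j|)^2\asymp q^3$, and

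$$\mathcal K(t)=\sum_{|j|\le2q-2}\kappa_je^{2ijt},\qquad\kappa_j=\kappa_{-j}\ge0,\qquad\sum_j\kappa_j=\mathcal K(0)\ge cq.$$

Also $\mathcal K(t)\le C\min(q,\,q^{-3}t^{-4})$, which gives $\int|t|\mathcal K(t)\,dt\le C/q$.

Let $\mu_\pm$ be the law of $\sin t$ under $\mathcal K(t)(1\mp\cos6qt)\,dt$. We have

$$\mathcal K(t)\cos6qt=\sum_j\kappa_j\cos\big(2(3q+j)t\big),\qquad q<3q+j<5q.$$

This function is orthogonal to $\sin^pt$ for $0\le p\le q$, by frequency for even $p$ and by symmetry for odd $p$. Thus $\mu_\pm$ are probability laws with matching moments, and $\mathbb E_\pm|\xi|\le C/q$.

For integer $p$ we have $\int_{-\pi/2}^{\pi/2}|\sin t|\cos(2pt)\,dt=-2/(4p^2-1)$. Hence

$$\mathbb E_+|\xi|-\mathbb E_-|\xi|=\sum_j\frac{4\kappa_j}{4(3q+j)^2-1}\ge\frac{\mathcal K(0)}{25q^2}\ge\frac cq.\qquad∎$$

**Lemma 4 (Divergence).** *Let $\zeta_j=\vartheta\xi_j$, where $0<\vartheta\le1/2$ and the $\xi_j$ are independent with law $\mu_\pm$. The resulting laws $P_\pm$ of $n$ samples satisfy*

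$$\mathrm{KL}(P_+\|P_-)\le J\,2^{-q}\exp(6n\vartheta^2/J).$$

*Proof.* The points $U_i$ have the same law under both priors. Given these points, the labels in different subcubes are independent, so the divergences of the subcubes add.

Suppose subcube $j$ contains $N$ points, and put $e_i=\vartheta\phi_j(U_i)$ for those points. Relative to fair signs, their labels have density $p_\pm(y)=\mathbb E_\pm\prod_i(1+\xi e_iy_i)$. Pairing $\xi$ with $-\xi$ and using the AM–GM inequality gives

$$p_-\ge(1-\vartheta^2)^{N/2}\ge e^{-N\vartheta^2}.$$

Expand the product in the orthonormal monomials of $y$. Moments through order $q$ cancel, and higher moments differ by at most one. Under fair signs, therefore,

$$\mathbb E(p_+-p_-)^2\le\sum_{i>q}\binom Ni\vartheta^{2i}\le2^{-q}(1+2\vartheta^2)^N.$$

So this subcube contributes $\mathrm{KL}\le\chi^2\le2^{-q}e^{3N\vartheta^2}$. Since $N\sim\mathrm{Bin}(n,1/J)$,

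$$\mathbb Ee^{3N\vartheta^2}\le\exp\big(n(e^{3\vartheta^2}-1)/J\big)\le\exp(6n\vartheta^2/J).\qquad∎$$

**Lemma 5 (Regression lower bounds).** *Let $e^{-n}\le\delta\le1/10$. The following hold for procedures that receive $M$ and $n$ samples, with $c=c(s,d,\eta)$.*

1. *Every estimator of $\|f\|_1$ errs by at least $c\,\varepsilon_d(n,\delta)$, with probability greater than $\delta$, for some $f\in\mathcal F_{\rm avg}$.*
2. *The same holds for $\mathcal F_{\max}$ with the first term of $\varepsilon_d$ divided by $\ell$.*
3. *For every data-dependent $g:[0,1]^d\to[-1,1]$, some $f\in\mathcal F_{\max}$ has $\|f\|_1-\int fg\ge c\,n^{-s/(2s+d)}$ with probability at least $1/8$.*

*Proof.* **Step 1: Reduction to testing.** Suppose two priors with the same $M$ have the following properties:

- each gives mass at least $1-2\delta^3$ to a subset of the class;
- the values of $\|f\|_1$ on one subset exceed those on the other by at least $2\Delta$;
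- the two laws of the data have divergence at most $u/10$.

An estimator with error below $\Delta$, with probability at least $1-\delta$ throughout the class, would give a test with total error at most $2\delta+4\delta^3$. For $\delta\le1/10$ this is less than $\frac12\delta^{1/10}$, which contradicts Bretagnolle–Huber. It suffices to construct such priors for each of the two terms of the bound.

**Step 2: The confidence term.** Take $M=1$ and the two functions $\eta\sqrt{u/n}\,\phi$ and $0$. Both lie in $\mathcal F_{\max}$. The divergence is at most $\eta^2u\le u/10$, and $\Delta\ge c\sqrt{u/n}$.

**Step 3: The nonparametric term.** Put $x=n^{d/(2s+d)}/u$. The first term of $\varepsilon_d$ is at most $\sqrt x\sqrt{u/n}$. By Step 2, we may therefore assume that $x$ exceeds a large constant. Set

$$q=\lceil4\ell\rceil=\lceil4\log(e+x)\rceil,\qquad M=\lceil(nq)^{1/(2s+d)}\rceil .$$

Then $xu\le J\le2^dqxu$. Use the priors of Lemma 4, with $\vartheta=\eta qM^{-s}/(2C_0)$ for claim 1 and $\vartheta=\eta M^{-s}$ for claim 2.

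In both cases $\vartheta\le qx^{-s/d}\le1/2$ for large $x$, and $n\vartheta^2/J\le\eta^2q$. Since $\log2-6\eta^2>1/2$, for large $x$ we get

$$\mathrm{KL}\le Je^{-q/2}\le2^dqu/x\le u/10.$$

Consider the event that $J^{-1}\sum_j|\xi_j|$ is within $c_0/(4q)$ of its mean. By McDiarmid's inequality it fails with probability at most $2\exp(-c_0^2J/(8q^2))$. For large $x$ this is at most $2\delta^3$, because $J\ge xu$.

On this event $J^{-1}\sum_j|\xi_j|\le2C_0/q$, so $f$ lies in the required class. The norms under the two priors are separated by at least $c_0\vartheta\|\phi\|_1/(2q)$. This has order $(n\ell)^{-s/(2s+d)}$ for claim 1, and that order divided by $\ell$ for claim 2.

**Step 4: Policies.** We use Assouad's argument. Take $M=\lceil n^{1/(2s+d)}\rceil$, $\vartheta=\eta M^{-s}$ and $\zeta_j=\vartheta\xi_j$, with independent fair signs $\xi_j$.

By convexity, the laws of the data given $\xi_j=1$ and given $\xi_j=-1$ have divergence at most $(n/J)\,4\vartheta^2/(1-\vartheta^2)\le6\eta^2$. Their total variation distance is thus at most $1/2$. It follows that $\mathbb E[\xi_j\int\phi_jg]\le\|\phi_j\|_1/2$.

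Summing over $j$, the loss $\|f\|_1-\int fg$ has mean at least $\vartheta\|\phi\|_1/2$. It never exceeds $2\vartheta\|\phi\|_1$. So it is at least $\vartheta\|\phi\|_1/4$ with probability at least $1/8$ under the prior, and hence for some fixed $f$. ∎

### E.2 Embedding in POMDPs

Label each action with a sign, using both signs. In each model below, the only nonzero reward is $r_L=R_{\max}\operatorname{sign}(a_L)\,Y$, and actions do not affect the states.

- **Model I** ($d=kL$). Write $U=(U_1,\dots,U_L)$ with $U_t\in[0,1]^k$. The first transition draws a sample $(U,Y)$ and stores it in the state. Later transitions only advance the stage. The sensor reports $z_t=U_t$.
- **Model II** ($d=kL$). The state at stage $t$ is $(U_1,\dots,U_t)$. Each transition appends a fresh uniform point, which the sensor reports. The sign $Y$ is drawn with mean $f(U)$ when the last reward is generated.
- **Model III** ($d=k$). Before stage $L$ there is one state per stage, and observations are uniform. The state at stage $L$ is a fair sign $Y$. The observation $U=z_L$ has density $1+Yf$, which is valid since $\int f=0$.

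In every model $(U,Y)$ has the law of a sample. Put $R=\gamma^LR_{\max}$. A policy whose last sign has conditional mean $g(U)$ has value $R\int fg$. Hence

$$V^*=R\|f\|_1,\qquad V^{\mathcal P}=R\,\mathbb E\big|\mathbb E[f(U)\mid\text{observed cells}]\big|.$$

Let the cells have diameter at most $\rho$, and let $U'$ be a conditionally independent copy of $U$ given the cells. Both $U$ and $U'$ are uniform. For $f\in\mathcal F_{\rm avg}$, (6) gives

$$V^*-V^{\mathcal P}\le R\,\mathbb E|f(U)-f(U')|\le C\eta\rho^s.$$

So all three models satisfy Assumption 2 once $\eta$ is small enough.

**Part (a).** In Model I only the first transition depends on $f$, and each call to it returns one sample. Any planner with $n$ calls can therefore be run from $n$ samples. Claim 1 of Lemma 5 applies.

**Part (b).** Let $f\in\mathcal F_{\max}$. By (6), $f$ is $s$-Hölder with constant $C\eta$. For small $\eta$ it is also $M$-Lipschitz.

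In Model I, give the states the metric

$$\tfrac12L_\psi\big(\|U-U'\|_\infty^\alpha+M^{-1}|Y-Y'|\big).$$

A reachable belief $b$ at stage $t\ge1$ is determined by a law $\mu$ for $(U_1,\dots,U_t)$. The other blocks are independent and uniform, and $\mathbb E[Y\mid U]=f(U)$. In particular, the next observation is uniform.

Observing $z$ replaces $\mu$ by $\mu\otimes\delta_z$. Couple the updates for $z$ and $z'$ so that all other blocks agree and $\mathbb E|Y-Y'|=\mathbb E|f(U)-f(U')|$. Since $D\le1$, the cost is at most

$$\tfrac12L_\psi\big(D(z,z')^\alpha+D(z,z')\big)\le L_\psi D(z,z')^\alpha.$$

This is the first condition in (H). For the second, note that

$$V_t^*(b)=\gamma^{L-t}R_{\max}\int\Big|\int f(v,v')\,\mu(dv)\Big|\,dv'.\tag{7}$$

For any coupling of two such beliefs, (7) and Jensen's inequality give

$$|V_t^*(b)-V_t^*(b')|\le C\eta\,\mathbb E\|U_{1:t}-U'_{1:t}\|_\infty^{\alpha\beta}\le C\eta\,\big(\mathbb E\|U_{1:t}-U'_{1:t}\|_\infty^\alpha\big)^\beta.$$

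The infimum over couplings is at most $C\eta\,(2W^1(b,b')/L_\psi)^\beta$. So (H) holds for small $\eta$, and claim 2 of Lemma 5 applies.

For episodic planners, use Model II with the metric $L_\psi\|\cdot\|_\infty^\alpha$. Every belief $\mu$ at stage $t$ has a uniform next observation, the update $\mu\otimes\delta_z$, and the value (7). The same computation proves (H) for all beliefs. One simulation, with any adaptive choice of actions, can be generated from one sample. Claim 2 applies again.

**Part (c).** Model III satisfies Assumption 3 with $K=2$ and $\nu$ uniform. Only its last sensor depends on $f$. Let $\tau$ reflect the first coordinate within each subcube. It preserves volume, and $f\circ\tau=-f$.

To answer a sensor call at a state $y\in\{\pm1\}$, take a fresh sample $(U,Y)$. Return $U$ if $Y=y$, and return $\tau(U)$ otherwise. The output has density

$$\tfrac12(1+yf)+\tfrac12(1-y\,f\circ\tau)=1+yf.$$

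Thus $n$ adaptive calls can be generated from $n$ samples and knowledge of $M$. Claims 1 and 3 of Lemma 5, with $d=k$, complete the proof. ∎
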